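# The bidomain system with cubic ionic current and measure-valued stimuli: Point electrodes and existence of minimizers

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper treats the stimulation of cardiac tissue through electrodes of vanishing size. On a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ and a time interval $[0,T]$, we consider the bidomain system

$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)-\operatorname{div}(M_i\nabla\Phi_i)=I_i,\tag{1.1}$$
$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)+\operatorname{div}(M_e\nabla\Phi_e)=-I_e,\tag{1.2}$$
$$\partial_tW+\varepsilon W=\varepsilon\kappa\,\Phi_{tr},\qquad \Phi_{tr}(0)=\Phi_0,\quad W(0)=W_0,\tag{1.3}$$

with insulating boundary conditions. Here $\Phi_{tr}=\Phi_i-\Phi_e$ is the difference of the intracellular and extracellular potentials, $W$ is a gating variable, and the conductivity tensors are bounded, measurable and uniformly elliptic. The ionic current is that of the FitzHugh-Nagumo or the Rogers-McCulloch model, so it is cubic in $\Phi_{tr}$.

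To design a stimulus, one must decide where to put the electrodes and which currents to send through them. In the control problem of [Kunisch/Wagner 13], the electrode region is fixed, the density of $I_e$ is bounded, and $I_i=0$. The underlying solution theory, corrected in [Kunisch/Wagner 14], requires currents in $(W^{1,2}(\Omega))^*$. It excludes points and wires, and its estimates degenerate when an electrode carrying a given current shrinks.

There is a structural obstacle. The exponent three is critical in $\mathbb R^3$: the equation $-\Delta u+u^3=\delta_0$ has no solution, and the solutions of the Dirichlet problems with mollified right-hand sides tend to zero [Bénilan/Brezis 03]. One might therefore expect point electrodes to be either meaningless or ineffective.

We resolve this question for all currents which are *Radon measures in space and of bounded variation in time*. The results are as follows.

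1) *Every such stimulus with zero net current determines a state.* The solutions for mollified currents converge, and the limit does not depend on the mollification (Theorem 2.4.).

2) *On a set of Bessel capacity $C_{2,3/2}$ zero, only the sum $I_i+I_e$ matters.* No other Borel set has this property (Theorem 2.5.). In particular, the limit of shrinking electrodes depends neither on their shapes nor on whether they are intracellular or extracellular (Theorem 6.1.).

3) *The effect of a point electrode depends on the anisotropy.* If $M_e$ is a constant multiple of $M_i$, it has no effect on $\Phi_{tr}$. If the tensors are continuous and not proportional at an active interior electrode, then $\Phi_{tr}$ has singularities of both signs there, and $I_{ion}$ is not integrable (Theorem 6.2.).

4) *Fine arrays of extracellular point electrodes produce an intracellular stimulus.* Let the tensors be continuous, and let a bounded extracellular current $J$ with compact support in $\Omega$ be delivered through a cubic lattice of point electrodes. As the mesh tends to zero, one obtains (1.1)–(1.3) with
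$$I_i=\theta J,\qquad I_e=(1-\theta)J$$
(Theorem 6.3.). The share $\theta(y)\in(0,1)$ is the unique root of
$$\int_{|\xi|=1}\big(\theta\,\Gamma_i(y;\xi)-(1-\theta)\,\Gamma_e(y;\xi)\big)^3\,d\xi=0,\qquad \Gamma_j(y;\xi)=\frac{(\xi^{\mathrm T}M_j(y)^{-1}\xi)^{-1/2}}{4\pi\sqrt{\det M_j(y)}}.\tag{1.4}$$

5) *For a fixed number of point electrodes and a bound on the amplitude and variation of the waveforms, optimal positions and waveforms exist* (Theorem 7.1.). For continuous tensors, minimizers can fail to exist if arbitrary extracellular measures are admitted (Theorem 7.2.).

The proofs rest on a comparison estimate for the stationary system (Proposition 4.1.). In the dual problem, we enlarge the membrane conductance artificially near the electrodes. This forces the two dual potentials together, while the cubic growth keeps the resulting error small. The evolution problem is then solved by subtracting the stationary singularity. We do not treat the linearized Aliev-Panfilov model, stimuli which are merely measurable in time, or first-order conditions.

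In the literature, the polarization of both signs around a point source is known from computations for the passive, linear bidomain model [Sepulveda/Roth/Wikswo 89]. For scalar equations, the theory of measure data was developed in [Brezis/Véron 80], [Baras/Pierre 84], [Brezis/Marcus/Ponce 07] and [Marcus/Ponce 10]. There the nonlinear term of a limit solution is integrable, and the part of the data carried by a set of capacity zero is lost. Control by measures is studied in [Casas/Kunisch 14] for subcritical scalar equations and in [Ponce/Wilmet 18] for general ones. [Klimsiak 13] treats systems, with measures which charge neither points nor curves. We know of no earlier result for the nonlinear bidomain system with point sources in three dimensions.

The paper is organized as follows. Section 2 contains the setting and the two main theorems. Sections 3 and 4 treat the linear and the nonlinear stationary problem, and Section 5 completes the proofs of the main theorems. Point electrodes are studied in Section 6 and control problems in Section 7.

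**Notations.**

We write $\Omega_T=\Omega\times(0,T)$, $\Omega(y,r)=\Omega\cap B(y,r)$, $H=W^{1,2}(\Omega)$, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. For a pair $u=(u_i,u_e)$, put $[u]=u_i-u_e$ and $|u|=|u_i|+|u_e|$. Scalar functions and constants act on both components, and $\langle f,\psi\rangle=\sum_j\int\psi_jf_j$. Further, $\mathbf H=H\times H$ and $\mathbf H_0=\{u\in\mathbf H\mid\int_\Omega u_e=0\}$. Suprema and infima over $x$ are essential ones, and $C$, $c$ are generic positive constants.

For a measure $\lambda\ge0$ on $\overline\Omega$ with mass $\Lambda$, let $U_\lambda(x)=\int|x-y|^{-1}d\lambda(y)$. The inequalities of Minkowski and Hardy give
$$\|U_\lambda\|_q\le C_q\Lambda\quad(q<3),\qquad\|U_\lambda\varphi\|_2\le C\Lambda\|\varphi\|_H.\tag{1.5}$$

## 2. The bidomain system with measure-valued stimuli.

### a) Assumptions; weak solutions.

**Assumptions 2.1.** The following hold throughout the paper.

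1) $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain, $\Phi_0\in L^2(\Omega)$ and $W_0\in L^4(\Omega)$.

2) $M_i$, $M_e$ are measurable and symmetric, with $\mu_1|\xi|^2\le\xi^{\mathrm T}M_j(x)\xi\le\mu_2|\xi|^2$ and $\mu_1>0$.

3) With $0<a<1$ and $b,\varepsilon,\kappa>0$, the ionic current $I_{ion}(\varphi,w)$ is either $b\varphi(\varphi-a)(\varphi-1)+w$ or $b\varphi(\varphi-a)(\varphi-1)+\varphi w$.

We decompose
$$I_{ion}(\varphi,w)=g(\varphi)+g_0(\varphi,w),\qquad g(\varphi)=\varphi+b\varphi^3,\qquad|g_0(\varphi,w)|\le C(1+|\varphi|)(|\varphi|+|w|),\tag{2.1}$$
and put $E(u,\psi)=\sum_j\int_\Omega\nabla\psi_j^{\mathrm T}M_j\nabla u_j\,dx$. For $\Phi=(\Phi_i,\Phi_e)$ and $I=(I_i,I_e)$, the weak form of the system is
$$\frac d{dt}\int_\Omega[\Phi][\psi]\,dx+E(\Phi,\psi)+\int_\Omega I_{ion}([\Phi],W)[\psi]\,dx=\langle I(t),\psi\rangle,\tag{2.2}$$
$$[\Phi](0)=\Phi_0,\qquad W(t)=e^{-\varepsilon t}W_0+\varepsilon\kappa\int_0^te^{-\varepsilon(t-s)}[\Phi](s)\,ds.\tag{2.3}$$
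We use the following result from [Bourgault/Coudière/Pierre 09], Theorem 30, and [Kunisch/Wagner 14], Theorem 1.4.

**Theorem 2.2. (Weak solutions for bounded currents)** *Let $I\in L^\infty(\Omega_T)^2$ with $\int_\Omega(I_i+I_e)\,dx=0$ for almost all $t$. There is exactly one $(\Phi,W)$ with $\Phi\in L^2[(0,T),\mathbf H_0]$ and $[\Phi]\in C^0[[0,T],L^2(\Omega)]\cap L^4(\Omega_T)$ which satisfies (2.3), and (2.2) for all $\psi\in\mathbf H$.*

### b) Stimuli and their regularization.

Let $\mathcal M$ be the space of pairs $\nu$ of finite signed measures on $\overline\Omega$ whose *net current* $(\nu_i+\nu_e)(\overline\Omega)$ is zero. Its norm is $\|\nu\|=|\nu|(\overline\Omega)$. We call $\nu$ *bounded* if it has densities in $L^\infty(\Omega)$.

**Definition 2.3.** 1) A *stimulus* is a map $I:[0,T]\to\mathcal M$ with
$$\|I\|_{BV}=\sup_t\|I(t)\|+\sup_{t_0<\dots<t_m}\sum_l\|I(t_{l+1})-I(t_l)\|<\infty.$$

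2) A *regularization* is a family of Borel kernels $\eta_j^\rho:\overline\Omega\times\Omega\to[0,C_\eta\rho^{-3}]$, $j=i,e$, $0<\rho\le1$, such that $\eta_j^\rho(y,\cdot)$ has integral one and vanishes outside $\Omega(y,\rho)$. We write $\nu_j^\rho=\int\eta_j^\rho(y,\cdot)\,d\nu_j(y)$. The *standard* regularization uses the normalized characteristic function of $\Omega(y,\rho)$.

The pair $\nu^\rho\in\mathcal M$ is bounded, and $\|\nu^\rho\|\le\|\nu\|$. Moreover,
$$\int_\Omega\frac{\eta_j^\rho(y,x')}{|x-x'|}\,dx'\le\frac C{|x-y|}.\tag{2.4}$$

A Borel set $A\subset\overline\Omega$ has *capacity zero* if $\sigma(A)=0$ for every finite measure $\sigma\ge0$ on $\overline\Omega$ with $U_\sigma\in L^3_{loc}(\mathbb R^3)$. These are the null sets of the Bessel capacity $C_{2,3/2}$, see [Adams/Hedberg 96], Chapter 2. Countable sets have capacity zero, while line segments do not.

### c) The main theorems.

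*Convergence of states* will always mean convergence of $\Phi$ in $L^2(\Omega_T)^2$ and of $W$ in $C^0[[0,T],L^2(\Omega)]$.

**Theorem 2.4. (The state of a measure-valued stimulus)** *For every stimulus $I$ there is a state $(\Phi,W)$ such that, for every regularization, the weak solutions for $I^\rho$ converge to $(\Phi,W)$ as $\rho\to0$.*

*We have $\Phi\in L^2[(0,T),W^{1,6/5}(\Omega)^2]$, the function $[\Phi]$ is weakly continuous with values in $L^2(\Omega)$, and (2.3) holds. Equation (2.2) holds in the sense of distributions on $(0,T)$ for every Lipschitz pair $\psi$ with*
$$\int_0^T\!\!\int_\Omega U_{|I(t)|}^3\,|[\psi]|\,dx\,dt<\infty.\tag{2.5}$$

Condition (2.5) always holds if $\psi_i=\psi_e$. Thus the total current $I_i+I_e$ is fully retained in the limit.

**Theorem 2.5. (Sets on which only the total current matters)** *For a Borel set $A\subset\overline\Omega$, the following are equivalent.*

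*1) $A$ has capacity zero.*

*2) Two stimuli $I$, $I'$ have the same state whenever $I_i+I_e=I_i'+I_e'$ and all the measures $I_i(t)-I_i'(t)$ are carried by $A$.*

## 3. Linear estimates which are uniform in the coupling.

### a) Pointwise bounds.

Let $V\ge1$ be measurable, with $\int_\Omega V\varphi^2\le C_V\|\varphi\|_H^2$ for all $\varphi\in H$. *All other constants in this section are independent of $V$.* The symmetric form
$$\mathfrak a_V(p,\psi)=E(p,\psi)+\int_\Omega V[p][\psi]\,dx$$
is uniformly coercive on $\mathbf H_0$. For a pair $f$ of bounded functions, let $p=\mathcal G_Vf\in\mathbf H_0$ solve $\mathfrak a_V(p,\psi)=\langle f,\psi\rangle$ for all $\psi\in\mathbf H_0$. Then $\mathcal G_V$ is symmetric, $\|p\|_{\mathbf H}\le C\|f\|_{6/5}$, and
$$\mathfrak a_V(p,\psi)=\langle\tilde f,\psi\rangle\quad\forall\,\psi\in\mathbf H,\qquad\tilde f=\Big(f_i,\ f_e-\frac1{|\Omega|}\int_\Omega(f_i+f_e)\,dx\Big).\tag{3.1}$$

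If $\phi:\mathbb R\to\mathbb R$ is Lipschitz and nondecreasing, then $[p]\,[\phi(p)]\ge0$. Hence, for every Lipschitz function $\chi$,
$$E(p,\chi^2\phi(p))\le\langle\tilde f,\chi^2\phi(p)\rangle.\tag{3.2}$$
In particular, for $k\in\mathbb R$ we have the Caccioppoli inequality
$$\int_\Omega\chi^2|\nabla p|^2\le C\int_\Omega\big(|\nabla\chi|^2|p-k|^2+\chi^2|\tilde f|\,|p-k|\big).\tag{3.3}$$

**Lemma 3.1.** *Let $y\in\overline\Omega$, $r\le\operatorname{diam}\Omega$ and $F\ge0$. Suppose that $w\in W^{1,2}(\Omega(y,2r))^2$ satisfies*
$$E(w,\chi^2(w-k)_+)\le F\sum_j\int_\Omega\chi^2(w_j-k)_+$$
*for all $k\ge0$ and all Lipschitz $\chi$ vanishing outside $B(y,2r)$. Then*
$$\max_j\sup_{\Omega(y,r)}w_j\le C\big(r^{-3/2}\|w_+\|_{L^2(\Omega(y,2r))}+Fr^2\big).$$

**Proof.** We use De Giorgi's iteration on two copies of $\Omega$. The hypothesis gives
$$\sum_j\int|\nabla(\chi(w_j-k)_+)|^2\le C\sum_j\int\big(|\nabla\chi|^2(w_j-k)_+^2+F\chi^2(w_j-k)_+\big).$$
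For $K>Fr^2$, put
$$Y_n=r^{-3}K^{-2}\sum_j\int_{\Omega(y,r+2^{-n}r)}(w_j-K+2^{-n}K)_+^2.$$
The imbedding $H\subset L^6(\Omega)$ and the inequalities of Hölder and Chebyshev yield $Y_{n+1}\le C^{n+1}Y_n^{5/3}$. Thus $Y_n\to0$ as soon as $Y_0$ is below a fixed constant. ∎

**Lemma 3.2.** *For every pair $\nu$ of bounded functions, $|\mathcal G_V\nu|\le C\,U_{|\nu|}$ almost everywhere.*

**Proof.** We argue by duality, in the spirit of [Littman/Stampacchia/Weinberger 63]. By (3.2) and Lemma 3.1., applied to $\pm\mathcal G_Vf$,
$$\sup_{\Omega(x,r)}|\mathcal G_Vf|\le C\Big(r^{-1/2}\|\mathcal G_Vf\|_{L^6(\Omega(x,2r))}+r^2\sup_{\Omega(x,2r)}|f|+r^2\|f\|_1\Big).\tag{3.4}$$
Let $d=|x-y|>0$, and suppose first that $\nu$ vanishes outside $\Omega(y,d/4)$. For $f$ vanishing outside $\Omega(x,d/4)$, (3.4) gives $|\mathcal G_Vf|\le Cd^{-1/2}\|f\|_{6/5}$ on $\Omega(y,d/4)$. By symmetry,
$$\|\mathcal G_V\nu\|_{L^6(\Omega(x,d/4))}\le Cd^{-1/2}\|\nu\|_1.$$
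A second use of (3.4) gives $|\mathcal G_V\nu|\le C\|\nu\|_1/d\le CU_{|\nu|}(x)$ on $\Omega(x,d/8)$.

A general $\nu$ is the sum of finitely many such pieces with disjoint carriers and of its restriction to $\Omega(x,s)$. By (3.4), the latter contributes at most $Cs^2\|\nu\|_\infty$ near $x$. Take for $x$ a Lebesgue point of $\mathcal G_V\nu$ and let $s\to0$. ∎

### b) Decay of the joint oscillation.

Define
$$\operatorname{osc}(p;y,r)=\max_j\sup_{\Omega(y,r)}p_j-\min_j\inf_{\Omega(y,r)}p_j.$$
This quantity also bounds $|[p]|$ on $\Omega(y,r)$. Since $\Omega$ is a Lipschitz domain, there are $0<r_0\le\min(1,\operatorname{diam}\Omega)$ and $L\ge1$ such that, for $y\in\overline\Omega$ and $s\le r_0$,
$$|\Omega(y,s)|\ge cs^3,\qquad\min_{k\in\mathbb R}\int_{\Omega(y,s)}|\varphi-k|^2\le Cs^2\int_{\Omega(y,Ls)}|\nabla\varphi|^2.\tag{3.5}$$
Put $\tau=1/(4L)$ and $r_k=\tau^kr_0$.

The next lemma is an estimate of Wiener type; for scalar equations, compare [Dal Maso/Mosco 86]. It is essential that the gain is linear in $\delta^2$ and that $V$ needs no upper bound.

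**Lemma 3.3.** *Let $p=\mathcal G_Vf$ with $|f_i|,|f_e|\le1$. Let $y\in\overline\Omega$, $r\le r_0$ and $0<\delta\le1$. If $V\ge\delta^2/r^2$ on $\Omega(y,r)$, then*
$$\operatorname{osc}(p;y,\tau r)\le(1-c\delta^2)\operatorname{osc}(p;y,r)+Cr^2.$$

**Proof.** We adapt the logarithmic estimate of [Moser 60]. Put $s=r/(2L)$ and $D=\operatorname{osc}(p;y,r)$, and assume $D>0$. Let $p_*=\min_j\inf_{\Omega(y,r)}p_j$. After replacing $p$ by $-p$ if necessary, $p_i\ge p_*+D/2$ on at least half of $\Omega(y,s)$. Put $q=p-p_*+r^2$, so that $|\tilde f_j|/q_j\le Cr^{-2}$ on $\Omega(y,r)$.

Test (3.1) with $-\chi^2/q$, where $\chi$ is a cutoff function for $B(y,r/2)\subset B(y,r)$. Young's inequality gives
$$\sum_j\int_{\Omega(y,r/2)}|\nabla\log q_j|^2+\int_{\Omega(y,r/2)}V\,\frac{(q_i-q_e)^2}{q_iq_e}\le Cr.\tag{3.6}$$
Let $\gamma_j$ be the mean of $\log q_j$ over $\Omega(y,s)$. By (3.5) and (3.6), the mean of $|\log q_j-\gamma_j|^2$ is at most $C$. Hence $\gamma_i\ge\log D-C$.

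The second term of (3.6) shows that the mean of $q_i/q_e$ is at most $C\delta^{-2}$. Jensen's inequality gives $\gamma_i-\gamma_e\le\log(C\delta^{-2})$. Consequently,
$$\gamma:=\min(\gamma_i,\gamma_e)\ge\log(\delta^2D)-C.$$

Put $w=\gamma-\log q$. The function $t\mapsto-(\gamma-\log t-k)_+/t$ is nondecreasing and Lipschitz for $t\ge r^2$. Inserting it into (3.2), with $\chi$ vanishing outside $B(y,s)$, we get
$$E(w,\chi^2(w-k)_+)+\sum_j\int\chi^2(w_j-k)_+\nabla w_j^{\mathrm T}M_j\nabla w_j\le Cr^{-2}\sum_j\int\chi^2(w_j-k)_+.$$
The second term is nonnegative, and $(w_j)_+\le|\log q_j-\gamma_j|$. Lemma 3.1. yields $w_j\le C$ on $\Omega(y,s/2)=\Omega(y,\tau r)$. There, both components satisfy $p_j\ge p_*+c\delta^2D-r^2$. ∎

## 4. The stationary problem.

### a) Bounded data.

For $u,\psi\in\mathbf H$, let
$$\langle\mathcal N(u),\psi\rangle=E(u,\psi)+\int_\Omega g([u])[\psi]\,dx.$$
For bounded $\nu\in\mathcal M$, the equation $\mathcal N(u)=\nu$ has a unique solution $u=\mathcal S(\nu)\in\mathbf H_0$, since it is the Euler equation of a coercive, strictly convex functional. For $u,u'\in\mathbf H$, we have
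$$\langle\mathcal N(u)-\mathcal N(u'),\psi\rangle=\mathfrak a_V(u-u',\psi),\qquad V=1+b\big([u]^2+[u][u']+[u']^2\big)\ge1+\tfrac b4[u-u']^2.\tag{4.1}$$
Lemma 3.2. therefore gives
$$|\mathcal S(\nu)-\mathcal S(\nu')|\le C\,U_{|\nu-\nu'|},\qquad\mathcal S(0)=0.\tag{4.2}$$

As in [Boccardo/Gallouët 89], we obtain a gradient bound from a bounded test function. Testing with $\phi(u)$, where $\phi(0)=0$ and $\phi'(s)=(1+|s|)^{-4/3}$, gives $\int|\nabla u_j|^2(1+|u_j|)^{-4/3}\le C\|\nu\|$. Hölder's inequality and the $L^2$-bound from (4.2) imply
$$\|\nabla\mathcal S(\nu)\|_{6/5}\le C(1+\|\nu\|)^{7/6}.\tag{4.3}$$

### b) The comparison estimate.

Let $\lambda\ge0$ be a measure on $\overline\Omega$ with mass $\Lambda>0$. Put
$$m_k(y)=\int\frac{r_k\,d\lambda(x)}{r_k+|x-y|}\le\Lambda,\qquad\Pi_\rho(y)=\sum_{r_k\ge\rho}m_k(y)^2,\qquad\Pi(y)=\sum_{k\ge0}m_k(y)^2.$$
The function $\Pi$ is a variant of the Wolff potential for $C_{2,3/2}$. The triangle inequality and Minkowski's inequality give
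$$U_\lambda\ge m_k(y)/r_k\ \text{ on }B(y,r_k),\qquad\int_{B(y,r_k)}U_\lambda^2\,dx\le Cr_k\,m_k(y)^2.\tag{4.4}$$
Summing over annuli, we obtain, for any fixed ball $B\supset\overline\Omega$ and any bounded $\varphi\ge0$,
$$\int_B\frac{U_\lambda(x)^2\varphi(x)}{|x-y|}\,dx\le C\Big(\Lambda^2\sup\varphi+\sum_km_k(y)^2\sup_{B(y,r_k)}\varphi\Big).\tag{4.5}$$

**Proposition 4.1. (Comparison estimate)** *Let $u,u'\in\mathbf H_0$ and $0<\delta\le1/\Lambda$. With $V$ from (4.1), put*
$$\tilde V=\max(V,\delta^2U_\lambda^2),\qquad p=\mathcal G_{\tilde V}\operatorname{sign}(u-u').$$
*Then $\|p\|_\infty+\|p\|_{\mathbf H}\le C$, and*
$$\delta^2\sum_km_k(y)^2\operatorname{osc}(p;y,r_k)\le C\qquad\forall\,y\in\overline\Omega,\tag{4.6}$$
$$\|u-u'\|_1\le\langle\mathcal N(u)-\mathcal N(u'),p\rangle+C\delta\Lambda.\tag{4.7}$$
*The constants depend only on $\Omega$, $\mu_1$, $\mu_2$ and $b$.*

**Proof.** By (1.5), Section 3 applies to $\tilde V$. The bounds for $p$ follow from coercivity and Lemma 3.2. Write $o_k=\operatorname{osc}(p;y,r_k)$. By (4.4), Lemma 3.3. applies at the radius $r_k$ with the parameter $\delta m_k(y)\le1$. Thus
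$$c\,\delta^2m_k(y)^2o_k\le o_k-o_{k+1}+Cr_k^2,$$
and summation gives (4.6).

By (4.1),
$$\|u-u'\|_1=\mathfrak a_{\tilde V}(u-u',p)=\langle\mathcal N(u)-\mathcal N(u'),p\rangle+\int_\Omega(\tilde V-V)[u-u'][p]\,dx.$$
Wherever $\tilde V\ne V$, we have $\frac b4[u-u']^2\le\delta^2U_\lambda^2$. Hence the last integral is at most
$$C\delta^3\int_\Omega U_\lambda^3|[p]|\,dx=C\delta^3\int\!\!\int_\Omega\frac{U_\lambda(x)^2|[p](x)|}{|x-y|}\,dx\,d\lambda(y).$$
By (4.5) and (4.6), this does not exceed $C\delta^3\Lambda(\Lambda^2+\delta^{-2})\le C\delta\Lambda$. ∎

**Corollary 4.2.** *Let $\nu,\nu'\in\mathcal M$ be bounded, with $\nu-\nu'=\int\sigma_y\,d\lambda(y)$. Suppose that each $\sigma_y\in\mathcal M$ is bounded and vanishes outside $\Omega(y,\rho)$. Then, for $0<\delta\le1/\Lambda$,*
$$\|\mathcal S(\nu)-\mathcal S(\nu')\|_1\le C\delta\Lambda+C\int\frac{\|\sigma_y\|}{1+\delta^2\Pi_\rho(y)}\,d\lambda(y).$$

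**Proof.** Since $\sigma_y$ has net current zero, $|\langle\sigma_y,p\rangle|\le\|\sigma_y\|\operatorname{osc}(p;y,\rho)$. The oscillation is monotone in the radius, so (4.6) gives $(1+\delta^2\Pi_\rho(y))\operatorname{osc}(p;y,\rho)\le C$. ∎

### c) Measure data.

**Theorem 4.3. (Stationary solutions for measures)** *For every $\nu\in\mathcal M$, the limit $\mathcal S(\nu)=\lim_{\rho\to0}\mathcal S(\nu^\rho)$ exists in $L^2(\Omega)^2$ and does not depend on the regularization. It extends the previous map $\mathcal S$ and satisfies (4.2) and (4.3). Moreover:*

*1) $\langle\mathcal N(\mathcal S(\nu)),\psi\rangle=\langle\nu,\psi\rangle$ for all Lipschitz pairs $\psi$ with $U_{|\nu|}^3[\psi]\in L^1(\Omega)$.*

*2) $\mathcal S(\nu+(\sigma,-\sigma))=\mathcal S(\nu)$ for every finite signed measure $\sigma$ carried by a set of capacity zero.*

**Proof.** • **Step 1.** *The set where $\Pi$ is finite.* Given $\lambda$, let $\lambda_n$ be its restriction to $\{\Pi\le n\}$. Integrating (4.5) with $\varphi=1$ against $\lambda_n$, we obtain
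$$U_\lambda^2\,U_{\lambda_n}\in L^1_{loc}(\mathbb R^3).\tag{4.8}$$
In particular, $U_{\lambda_n}\in L^3_{loc}$. Hence $\Pi=\infty$ holds $\lambda$-almost everywhere on each set of capacity zero.

• **Step 2.** *Changing the kernels where $\Pi$ is large.* Let $\nu\ne0$ and $\lambda=|\nu|$. Let $\nu'$ and $\nu''$ arise from $\nu$ by two regularizations, with parameters not exceeding $\rho$. Define $\nu^*\in\mathcal M$ by using the kernels of $\nu'$ for $\Pi(y)\le n$ and those of $\nu''$ for $\Pi(y)>n$.

Corollary 4.2. applies to $\nu'-\nu^*$, with $\|\sigma_y\|\le2$ and with $\sigma_y=0$ for $\Pi(y)\le n$. Letting first $\rho\to0$ and then $\delta\to0$, we get
$$\limsup_{\rho\to0}\|\mathcal S(\nu')-\mathcal S(\nu^*)\|_1\le C\lambda(\{n<\Pi<\infty\}).\tag{4.9}$$

• **Step 3.** *Changing the kernels where $\Pi\le n$.* Each function $\nu_j''-\nu_j^*$ has integral zero. Let $\zeta_j$ be the solution with mean zero of the Neumann problem $-\operatorname{div}(M_j\nabla\zeta_j)=\nu_j''-\nu_j^*$.

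Section 3 covers this scalar problem: take equal tensors and equal data, so that the solution does not depend on $V$. Lemma 3.2. and (2.4) give $|\zeta|\le CU_{\lambda_n}$. By Lemma 3.3. with $V=r^{-2}$, scalar solutions with right-hand sides bounded by one have a common modulus of continuity. Testing with them shows that $\|\zeta\|_1\to0$ as $\rho\to0$.

With $v^*=[\mathcal S(\nu^*)]$ and $\xi=g(v^*+[\zeta])-g(v^*)$, we have
$$\mathcal S(\nu^*)+\zeta=\mathcal S\big(\nu''+(\xi,-\xi)\big),\qquad|\xi|\le C(1+U_\lambda^2)|\zeta|\le C(1+U_\lambda^2)U_{\lambda_n}.$$
By (4.8) and dominated convergence, $\|\xi\|_1\to0$. Hence (4.2) gives $\|\mathcal S(\nu^*)-\mathcal S(\nu'')\|_1\to0$.

• **Step 4.** *Conclusion.* The right-hand side of (4.9) tends to zero as $n\to\infty$. Thus the limit exists in $L^1$ and is independent of the regularization. Since $|\mathcal S(\nu^\rho)|\le CU_{|\nu|}$, the convergence holds in $L^2$.

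Estimates (4.2) and (4.3) pass to the limit along the standard regularization. For bounded $\nu$, this regularization converges to $\nu$ in $L^1$, so the two definitions of $\mathcal S(\nu)$ agree. Assertion 1) follows from (4.3) and dominated convergence.

For 2), let $\sigma\ne0$ and apply Corollary 4.2., with $\lambda=|\sigma|$, to the standard regularizations of the two data. By Step 1, $\Pi_\rho\to\infty$ almost everywhere with respect to $\lambda$. Let $\rho\to0$ and then $\delta\to0$. ∎

### d) Data concentrated at finitely many points.

Let $x_1,\dots,x_N\in\overline\Omega$. For $\lambda=\sum_k\delta_{x_k}$, we have $m_l(x_k)\ge1$ for all $l$. Hence, for small $\rho$,
$$\Pi_\rho(x_k)\ge c\log(1/\rho).\tag{4.10}$$

**Lemma 4.4.** *Let $\nu=\sum_k\nu_k$ and $\nu^n=\sum_k\nu_k^n$ belong to $\mathcal M$, where the summands are pairs of measures with uniformly bounded norms. Let $\nu_k$ be carried by $\{x_k\}$ and $\nu_k^n$ by $B(x_k,\rho_n)$, with $\rho_n\to0$. If the net current of each $\nu_k^n$ tends to that of $\nu_k$, then $\mathcal S(\nu^n)\to\mathcal S(\nu)$ in $L^2(\Omega)^2$.*

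**Proof.** By (4.2), we may add Dirac masses of vanishing size and assume that the net currents agree. Apply Corollary 4.2. to standard regularizations and let their parameter tend to zero. By (4.10),
$$\|\mathcal S(\nu^n)-\mathcal S(\nu)\|_1\le C\delta+\frac C{\delta^2\log(1/\rho_n)}$$
for small $\delta$ and large $n$. This proves convergence in $L^1$. The sequence is bounded in $L^{5/2}$ by (4.2) and (1.5), so it converges in $L^2$. ∎

For point sources, $\mathcal S(\nu)$ can be described without any approximation. The next proposition is a bidomain counterpart of the removability theorem of [Brezis/Véron 80].

**Proposition 4.5. (Isolated singularities)** *Let the points $x_k$ be distinct, let $d(x)=\min_k|x-x_k|$, and let $\nu\in\mathcal M$ be carried by these points. Then $\mathcal S(\nu)$ is the only pair $u$ with the following properties:*

*1) $u$ is of class $W^{1,2}$ on $\Omega\cap\{d>r\}$ for every $r>0$, the function $d\,|u|$ is bounded, and $\int_\Omega u_e=0$.*

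*2) $\langle\mathcal N(u),\psi\rangle=\langle\nu,\psi\rangle$ for all $\psi\in\mathbf H$ whose two components equal a common constant near each $x_k$.*

*For small $r$, this pair satisfies*
$$\int_{\Omega\cap\{r<d<3r\}}|\nabla u|^2\,dx\le C/r.\tag{4.11}$$

**Proof.** By (4.2) and (3.3), the pairs $\mathcal S(\nu^\rho)$ are bounded in $W^{1,2}\cap L^\infty$ away from the points. Thus $\mathcal S(\nu)$ has both properties. Any pair $u$ with these properties satisfies (4.11), as one sees by testing with $\chi^2u$, where $\chi$ is supported in $\{r/2<d<4r\}$.

Given such a pair, multiply it by a cutoff function which vanishes for $d\le\rho$ and equals one for $d\ge2\rho$. After subtracting a constant, we get $u^\rho\in\mathbf H_0$ with $u^\rho\to u$ in $L^1$. Apply Proposition 4.1. to $u^\rho$ and $\mathcal S(\nu^\rho)$, with $\lambda=\sum_k\delta_{x_k}$. By (4.10),
$$o:=\max_k\operatorname{osc}(p;x_k,4\rho)\le\frac C{\delta^2\log(1/\rho)}.$$

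Let $c_k$ be the mean of $p_e$ over $\Omega(x_k,4\rho)$, and let $\chi_k$ be a cutoff function for $B(x_k,2\rho)\subset B(x_k,3\rho)$. Put $p'=\sum_k\chi_k(p-c_k)$. The pair $p-p'$ equals $c_k$ on $\Omega(x_k,2\rho)$. Hence $\langle\mathcal N(u^\rho)-\nu^\rho,p-p'\rangle=0$ by 2).

We have $|p'|\le2o$, and $\|\nabla p'\|_2\le C\rho^{1/2}(o+\rho^2)$ by (3.3). On $\{d<3\rho\}$, the $L^2$-norm of $\nabla u^\rho$ is at most $C\rho^{-1/2}$, and the $L^1$-norms of $g([u^\rho])$ and $\nu^\rho$ are at most $C$. Thus (4.7) gives
$$\|u^\rho-\mathcal S(\nu^\rho)\|_1\le C(o+\rho^2+\delta).$$
Let $\rho\to0$ and then $\delta\to0$. ∎

## 5. The evolution problem.

### a) Subtraction of the stationary singularity.

Let $I$ be a stimulus with $\|I\|_{BV}\le R$, and put $S(t)=[\mathcal S(I(t))]$. In this section, constants may depend on $R$ but not otherwise on $I$. By (4.2) and (1.5),
$$\|S(t)\varphi\|_2\le C\|\varphi\|_H,\qquad\sup_t\|S(t)\|_2+\operatorname{Var}_{L^2(\Omega)}S\le C.\tag{5.1}$$
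Let $X=L^2[(0,T),H]\cap L^4(\Omega_T)$. Then $X^*\subset L^{4/3}[(0,T),H^*]$.

**Definition 5.1.** Given $(\Phi,W)$, write $v=[\Phi]$, $Z=\Phi-\mathcal S(I(\cdot))$ and $z=[Z]=v-S$. We call $(\Phi,W)$ a *generalized solution* if
$$Z\in L^2[(0,T),\mathbf H_0],\quad z\in X,\quad v\in L^\infty[(0,T),L^2(\Omega)],\quad\partial_tv\in X^*,$$
if (2.3) holds, and if for almost all $t$
$$\langle\partial_tv,[\psi]\rangle+E(Z,\psi)+\int_\Omega\big(g(v)-g(S)+g_0(v,W)\big)[\psi]\,dx=0\qquad\forall\,\psi\in\mathbf H.\tag{5.2}$$

The possibly nonintegrable term $S^3$ has cancelled, because
$$g(v)-g(S)=z+bz^3+3bSz^2+3bS^2z.\tag{5.3}$$
By (2.1) and (5.1), we also have
$$\int_\Omega|g_0(v,W)\varphi|\le C(\|v\|_2+\|W\|_2)(\|\varphi\|_H+\|z\|_4\|\varphi\|_4),\tag{5.4}$$
$$\int_\Omega(|S|z^2+S^2|z|)\,|\varphi|\le C(\|z\|_4^2+\|z\|_H)\|\varphi\|_H.\tag{5.5}$$
Thus all nonlinear terms in (5.2) belong to $X^*$. For a stimulus in $L^\infty(\Omega_T)^2$, we have $\mathcal S(I(\cdot))\in L^\infty[(0,T),\mathbf H_0]$, and the weak solution from Theorem 2.2. is a generalized solution.

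**Proposition 5.2.** *Every stimulus has exactly one generalized solution. Let $I^n$, $I$ be stimuli with $\sup_n\|I^n\|_{BV}<\infty$, and suppose that $\mathcal S(I^n(t))\to\mathcal S(I(t))$ in $L^2(\Omega)^2$ for every $t$. Then the generalized solutions for $I^n$ converge to that for $I$.*

**Proof.** • **Step 1.** *Uniqueness.* For two solutions, the difference $\Delta=v-v'$ belongs to $X$, with $\partial_t\Delta\in X^*$ and $\Delta(0)=0$. We may therefore test with $\Phi-\Phi'$ and use the chain rule. We have
$$(g(v)-g(v'))\Delta\ge\big(1+\tfrac b2(v^2+v'^2)\big)\Delta^2,$$
$$|g_0(v,W)-g_0(v',W')|\le C(1+|v|+|v'|+|W|)|\Delta|+(1+|v'|)|W-W'|.$$
The terms containing $v$ or $v'$ are absorbed by Young's inequality. Further, $\int|W|\Delta^2\le C\|W\|_2\|\Delta\|_2^{1/2}\|\Delta\|_H^{3/2}$. We obtain
$$\frac d{dt}\|\Delta\|_2^2\le C'\big(\|\Delta\|_2^2+\|W-W'\|_2^2\big),$$
where $C'$ depends on $\sup_t\|W\|_2$. By (2.3) and Gronwall's inequality, $\Delta=0$ and $W=W'$. Then $E(\Phi-\Phi',\Phi-\Phi')=0$, so $\Phi=\Phi'$.

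• **Step 2.** *A uniform estimate for stimuli in $L^\infty(\Omega_T)^2$.* Extend $S$ constantly beyond $[0,T]$, mollify it in time, and integrate by parts. The mollifications converge to $S$ in $X$, and their variation does not exceed that of $S$. Hence (5.1) gives
$$\Big|\int_0^t\langle\partial_tv,S\rangle\,ds\Big|\le Cm(t),\qquad m(t)=\sup_{s\le t}\|v(s)\|_2.$$
Test (5.2) with $Z$. Use $(g(v)-g(S))z\ge z^2+\frac b4z^4$, as well as (2.3) and (5.4) with $\varphi=z$. Young's inequality yields
$$\tfrac12\|v(t)\|_2^2+c\int_0^t\big(\|Z\|_{\mathbf H}^2+\|z\|_4^4\big)\,ds\le C+Cm(t)+C\int_0^tm(s)^2\,ds.$$
Gronwall's inequality, followed by (5.2)–(5.5), gives
$$\|v\|_{L^\infty[(0,T),L^2(\Omega)]}+\|Z\|_{L^2[(0,T),\mathbf H]}+\|z\|_{L^4(\Omega_T)}+\|\partial_tv\|_{X^*}\le C.\tag{5.6}$$

• **Step 3.** *Passage to the limit.* Let $I^n$, $I$ be as in the proposition, and suppose that the $I^n$ have generalized solutions satisfying (5.6). By dominated convergence, $\mathcal S(I^n(\cdot))\to\mathcal S(I(\cdot))$ in $L^2(\Omega_T)^2$.

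By the Arzelà-Ascoli theorem, a subsequence of $v^n$ converges in $C^0[[0,T],H^*]$. Thus $z^n$ converges in $L^2[(0,T),H^*]$. Being bounded in $L^2[(0,T),H]$, it converges in $L^2(\Omega_T)$. The convergence of $W^n$ follows from (2.3).

Taking $\psi_i=\psi_e$ in (5.2) shows that $Z_e^n=\mathcal Tz^n$ for a fixed bounded linear operator $\mathcal T:H\to H$. It is compact as a map into $L^2(\Omega)$. Ehrling's lemma gives $\|\mathcal T\varphi\|_2\le s\|\varphi\|_H+C_s\|\varphi\|_2$ for every $s>0$. Hence $Z^n$ converges strongly in $L^2(\Omega_T)^2$, and weakly in $L^2[(0,T),\mathbf H]$.

By (5.1) and (5.6), $(z^n)^2\rightharpoonup z^2$ and $S^nz^n\rightharpoonup Sz$ in $L^2(\Omega_T)$, while $(z^n)^3\rightharpoonup z^3$ in $L^{4/3}(\Omega_T)$. Moreover, $S^n\to S$ in $L^2(\Omega_T)$, and $g_0(v^n,W^n)\to g_0(v,W)$ in $L^1(\Omega_T)$. In view of (5.3), we may pass to the limit in (5.2) for Lipschitz pairs $\psi$. Density gives (5.2) for all $\psi\in\mathbf H$.

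The limit is a generalized solution for $I$, and it satisfies (5.6). By Step 1, the whole sequence converges.

• **Step 4.** *Conclusion.* We have $\|I^\rho\|_{BV}\le\|I\|_{BV}$. By Theorem 4.3. and Step 2, Step 3 applies to any regularization of $I$. Thus every stimulus has a generalized solution satisfying (5.6). A second application of Step 3 proves the convergence assertion. ∎

### b) Proof of the main theorems.

**Proof of Theorem 2.4.** The state is the generalized solution. The convergence was shown in Step 4, and the regularity follows from (4.3) and (5.6). If $\psi$ satisfies (2.5), we add the identity from Theorem 4.3., 1), to (5.2) and obtain (2.2). ∎

**Proof of Theorem 2.5.** If $A$ has capacity zero, then $\mathcal S(I(t))=\mathcal S(I'(t))$ by Theorem 4.3., 2). Hence the generalized solutions coincide.

Otherwise, $A$ carries a measure $\sigma\ge0$ with $\sigma\ne0$ and $U_\sigma\in L^3(\Omega)$. The states of the constant stimuli $(\sigma,-\sigma)$ and $(0,0)$ satisfy (2.2) for all Lipschitz pairs. Since the right-hand sides differ, so do the states. ∎

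## 6. Point electrodes.

### a) Statement of the theorems.

Let $x_1,\dots,x_N\in\overline\Omega$. Let $\mathcal A_R$ be the set of waveforms $\alpha:[0,T]\to\mathbb R^N$ with $\sum_k\alpha_k=0$ and $\sup|\alpha_k|+\operatorname{Var}\alpha_k\le R$ for every $k$. For $\alpha\in\mathcal A_R$, consider the stimulus
$$I_i=0,\qquad I_e(t)=\sum_k\alpha_k(t)\,\delta_{x_k}.\tag{6.1}$$

**Theorem 6.1. (Shrinking electrodes)** *Let $\alpha^n\in\mathcal A_R$ converge pointwise to $\alpha$. Let $\pi_k^n$ be pairs of nonnegative measures on $\overline\Omega$ with net current one, carried by $B(x_k,\rho_n)$, where $\rho_n\to0$. Then the states of $\sum_k\alpha_k^n(t)\pi_k^n$ converge to the state of (6.1).*

**Theorem 6.2. (The role of anisotropy)** *1) Let $M_e=\beta M_i$ with a constant $\beta>0$. If a stimulus is carried by a fixed set of capacity zero, then $\Phi_{tr}$ and $W$ are the same as without stimulation.*

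*2) Let the points in (6.1) be distinct, with $x_1\in\Omega$. Suppose that $M_i$, $M_e$ are continuous at $x_1$ and that $M_i(x_1)$, $M_e(x_1)$ are not proportional. Then, for almost all $t$ with $\alpha_1(t)\ne0$ and for every $r>0$,*
$$\int_{\Omega(x_1,r)}(\Phi_{tr}(x,t))_+^3\,dx=\int_{\Omega(x_1,r)}(\Phi_{tr}(x,t))_-^3\,dx=\infty.$$

Now let the tensors be continuous on $\overline\Omega$. The integral in (1.4) is strictly increasing in $\theta$, negative at $0$ and positive at $1$. It therefore defines a continuous function $\theta:\overline\Omega\to(0,1)$. For $M_e=\beta M_i$, one finds $\theta=1/(1+\beta)$.

**Theorem 6.3. (Arrays of point electrodes)** *Let $M_i$, $M_e$ be continuous on $\overline\Omega$. Let $J:[0,T]\to L^\infty(\Omega)$ be bounded, and of bounded variation in $L^1(\Omega)$. Suppose that all $J(t)$ have integral zero and vanish outside a fixed compact subset of $\Omega$. Let $Q_k$ be those cubes of a lattice of small mesh $h$ which meet this set, let $x_k$ be their centers, and put*
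$$J^h(t)=\sum_k\Big(\int_{Q_k}J(x,t)\,dx\Big)\delta_{x_k}.$$
*As $h\to0$, the states of $(0,J^h)$ converge to the weak solution with $I_i=\theta J$ and $I_e=(1-\theta)J$.*

### b) Proofs.

**Proof of Theorem 6.1.** Apply Lemma 4.4. for each $t$, and then Proposition 5.2. ∎

**Proof of Theorem 6.2.** 1) By Theorem 2.5., we may replace the stimulus by $(\sigma,\beta\sigma)$, where $\sigma=(I_i+I_e)/(1+\beta)$. For its standard regularization, the stationary solution is $(\zeta,\zeta)$ with $-\operatorname{div}(M_i\nabla\zeta)=\sigma^\rho$. Hence $S=0$, and (5.2) is the system without stimulation.

2) Since $z(t)\in L^4(\Omega)$ for almost all $t$, it suffices to prove the assertion for $[u]$, where $u=\mathcal S(I(t))$. We may assume $x_1=0$. Let $\chi$ be a radially nonincreasing cutoff function for $B(0,1)\subset B(0,2)$, and put $\chi_r=\chi(\cdot/r)$.

In Proposition 4.5., take $\psi=(\chi_s-\chi_r,0)$ with $r<s$ small. By (4.11),
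$$\Big|\int_\Omega g([u])(\chi_s-\chi_r)\,dx\Big|\le C$$
uniformly in $r$. By monotone convergence, $[u]_+$ is of class $L^3$ near the origin if and only if $[u]_-$ is. Suppose that both are.

The pairs $u^r(x)=r\,u(rx)$ satisfy $|u^r|\le C/|x|$. By (4.11), they are bounded in $W^{1,2}_{loc}(\mathbb R^3\setminus\{0\})$. Our supposition gives $[u^r]\to0$ in $L^3_{loc}(\mathbb R^3)$ as $r\to0$. On compact subsets of $\mathbb R^3\setminus\{0\}$ and for small $r$,
$$-\operatorname{div}(M_j(r\,\cdot)\nabla u_j^r)=\mp\big(r^2[u^r]+b[u^r]^3\big).$$
Along a subsequence, both components therefore converge to one function $\varphi$, which solves $\operatorname{div}(M_j(0)\nabla\varphi)=0$ off the origin for $j=i$ and for $j=e$. Since $|\varphi|\le C/|x|$, it follows that
$$\varphi=c_i\,\Gamma_i(0;\cdot)=c_e\,\Gamma_e(0;\cdot).$$
Taking $\psi=(\chi_r,\chi_r)$ in Proposition 4.5. and passing to the limit gives $c_i+c_e=\alpha_1(t)\ne0$. Thus the two fundamental solutions are proportional, and so are $M_i(0)$ and $M_e(0)$. This is a contradiction. ∎

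**Proof of Theorem 6.3.** The norms $\|(0,J^h)\|_{BV}$ are bounded. By Proposition 5.2., it suffices to fix $t$ and to prove
$$\mathcal S(0,J^h)\to\bar u:=\mathcal S(\theta_iJ,\theta_eJ),\qquad\theta_i=\theta,\quad\theta_e=1-\theta.$$
Because of the uniform bound in $L^{5/2}$, convergence in $L^1$ is enough.

Put $\alpha_k=\int_{Q_k}J$. There are at most $Ch^{-3}$ cubes, and $|\alpha_k|\le Ch^3$. Write $B_k=B(x_k,h/2)$, and $d=|x-x_k|$ on $Q_k$. Let $\omega$ be a common modulus of continuity of $M_i$, $M_e$ and $\theta$.

• **Step 1.** *An approximate solution.* As in the homogenization of perforated domains [Cioranescu/Murat 82], we use one corrector for each cell. Let $\eta_{jk}^s$ be the normalized characteristic function of the ellipsoid
$$\{x\mid(x-x_k)^{\mathrm T}M_j(x_k)^{-1}(x-x_k)<s^2\}.$$
Fix $c_0$ so small that these ellipsoids lie in $B_k$ for $s=c_0h$. For $\rho\ll h$, let
$$\Xi_{jk}=\Gamma_j(x_k;\cdot)*(\eta_{jk}^\rho-\eta_{jk}^{c_0h}).$$
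After a linear change of variables, this is the difference of the Newton potentials of two concentric balls of equal mass. Hence it vanishes outside $B_k$, and
$$|\Xi_{jk}|\le\frac C{\rho+d},\qquad|\nabla\Xi_{jk}|\le\frac C{d^2},\qquad|\Xi_{jk}-\Gamma_j(x_k;\cdot-x_k)|\le\frac Ch\ \text{ for }d\ge C_1\rho.\tag{6.2}$$
Put
$$\zeta_j=\sum_k\theta_j(x_k)\alpha_k\Xi_{jk},\qquad\nu_j=\sum_k\theta_j(x_k)\alpha_k\eta_{jk}^\rho.$$
Let $u'=\mathcal S(\nu)$, and let $u\in\mathbf H_0$ be $\bar u+\zeta$ minus a constant. Then $\|u-\bar u\|_1\le Ch^2$. For fixed $h$, Lemma 4.4. gives $u'\to\mathcal S(0,J^h)$ as $\rho\to0$. It remains to estimate $u-u'$.

• **Step 2.** *A weighted gradient bound for the dual solution.* Apply Proposition 4.1. with $\lambda=h^3\sum_k\delta_{x_k}$ and a small $\delta>0$. We have $\Lambda\le C$, and $U_\lambda\le C+h^3/d$ on $B_k$. By (4.2) and (6.2), it follows that $\tilde V\le C(1+h^6/d^2)$ on $B_k$. Since $m_l(x_k)\ge h^3$, (4.6) gives
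$$h^6\sum_l\operatorname{osc}(p;x_k,r_l)\le C\delta^{-2}.\tag{6.3}$$
On $B(x_k,r)$ with $r\le h/2$, each component satisfies
$$|\operatorname{div}(M_j\nabla p_j)|\le C+Ch^6d^{-2}\operatorname{osc}(p;x_k,r).$$
The $L^{6/5}$-norm of the right-hand side on this ball is at most $Cr^{1/2}(r^2+h^6\operatorname{osc}(p;x_k,r))$.

Put $D(r)=r^{-1/2}\|\nabla p\|_{L^2(B(x_k,r))}$. Compare $p_j$ with the solution of the homogeneous scalar equation having the same boundary values on $\partial B(x_k,r)$. By De Giorgi's theorem, the corresponding quantity for that solution decays like a positive power of the radius. The difference is controlled by the $L^{6/5}$-norm just estimated. For a fixed small $\vartheta\le\tau$, we obtain
$$D(\vartheta r)\le\tfrac12D(r)+C\big(r^2+h^6\operatorname{osc}(p;x_k,r)\big).$$
By (3.3), $D(h/2)\le C$. Summing over $r=\vartheta^lh/2$ and using (6.3), we find
$$\int_{B_k}\frac{|\nabla p|}{d^2}\,dx\le C\sum_{l\ge0}D(\vartheta^lh/2)\le C\delta^{-2}.\tag{6.4}$$

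• **Step 3.** *The residual.* We have $\langle\mathcal N(u)-\mathcal N(u'),p\rangle=T_1+T_2+T_3$, where
$$T_1=\sum_{j,k}\int_{Q_k}\big(\theta_jJ-\theta_j(x_k)\alpha_k\eta_{jk}^{c_0h}\big)p_j,\qquad T_2=\sum_{j,k}\int_{B_k}\nabla p_j^{\mathrm T}(M_j-M_j(x_k))\nabla\zeta_j,$$
$$T_3=\int_\Omega\big(g([\bar u]+[\zeta])-g([\bar u])\big)[p].$$
The functions $J-\alpha_k\eta_{jk}^{c_0h}$ are uniformly bounded and have mean zero on $Q_k$. Poincaré's inequality and the bounds for $p$ give $|T_1|\le C(\omega(h)+h)$. By (6.2) and (6.4), $|T_2|\le C\omega(h)\delta^{-2}$.

For $T_3$, put
$$\Psi_k(x)=\theta_i(x_k)\,\Gamma_i(x_k;x-x_k)-\theta_e(x_k)\,\Gamma_e(x_k;x-x_k).$$
Since $\bar u$ is bounded, $g([\bar u]+[\zeta])-g([\bar u])$ differs from $b[\zeta]^3$ by at most $C(|\zeta|+|\zeta|^2)$. The integral of this error over $\Omega$ is at most $Ch^2$. By (6.2), $[\zeta]^3$ differs from $\alpha_k^3\Psi_k^3\,\mathbb 1_{\{d>C_1\rho\}}$ by at most $Ch^9$ in $L^1(B_k)$, uniformly in $\rho$.

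By the definition (1.4) of $\theta$, the function $\Psi_k^3$ has mean zero on every sphere centered at $x_k$. Poincaré's inequality on spheres and (6.4) give
$$\Big|\int_{B_k\cap\{d>C_1\rho\}}\Psi_k^3\,[p]\,dx\Big|\le C\int_{B_k}\frac{|\nabla p|}{d^2}\,dx\le C\delta^{-2}.$$
Hence $|T_3|\le C(h^2+h^6\delta^{-2})$. Now (4.7) yields
$$\|u-u'\|_1\le C\delta+C(\omega(h)+h)\,\delta^{-2}.$$
Let $\rho\to0$, then $h\to0$, and finally $\delta\to0$. ∎

## 7. The optimal control problems.

### a) Optimal positions and waveforms.

Let $\Omega_{con}\subset\overline\Omega$ be nonempty and compact, and let $\mu\ge0$. Let the integrand $\ell(x,t,\varphi,\eta,w)\ge0$ be measurable in $(x,t)$ and continuous in the other variables. No convexity is assumed. We consider
$$(\mathrm P_N)\qquad\int_0^T\!\!\int_\Omega\ell(x,t,\Phi_{tr},\Phi_e,W)\,dx\,dt+\frac\mu2\sum_{k=1}^N\int_0^T\alpha_k(t)^2\,dt\longrightarrow\inf!$$
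over $x_1,\dots,x_N\in\Omega_{con}$ and $\alpha\in\mathcal A_R$, where $(\Phi,W)$ is the state of (6.1). The electrodes may coincide or lie on the boundary. Let $(\mathrm P_N^\rho)$ be the same problem with each $\delta_{x_k}$ replaced by the normalized characteristic function of $\Omega(x_k,\rho)$.

**Theorem 7.1. (Existence of global minimizers)** *1) The problem $(\mathrm P_N)$ has a global minimizer.*

*2) Assume in addition that $\ell\le\ell_0(x,t)+C(\varphi^2+\eta^2+w^2)$ with $\ell_0\in L^1(\Omega_T)$. Then $\inf(\mathrm P_N^\rho)\to\min(\mathrm P_N)$ as $\rho\to0$. If $\rho_n\to0$, every sequence of controls which are optimal for $(\mathrm P_N^{\rho_n})$ up to errors tending to zero has a subsequence converging to a minimizer of $(\mathrm P_N)$. Here the waveforms converge pointwise.*

**Proof.** By Helly's selection theorem, every sequence of admissible controls has a subsequence along which the positions converge and the waveforms converge pointwise. The limit is admissible. By Theorem 6.1., the states converge, whether we use point electrodes or electrodes with radii $\rho_n\to0$.

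Applied to a minimizing sequence, Fatou's lemma proves 1). Under the growth condition, the objective values converge along every such subsequence. Using this for a fixed minimizer of $(\mathrm P_N)$ gives $\limsup_{\rho\to0}\inf(\mathrm P_N^\rho)\le\min(\mathrm P_N)$. Using it for almost optimal controls gives the opposite inequality and the last assertion. ∎

### b) Nonexistence in the class of all measures.

For the scalar elliptic problem of [Ponce/Wilmet 18], optimal measures always exist. In the bidomain system, a minimizing sequence can lose the constraint $I_i=0$.

**Theorem 7.2. (Nonexistence of minimizers)** *Let $M_i$, $M_e$ be continuous on $\overline\Omega$, let $\Omega_{con}$ have an interior point in $\Omega$, and let $R>0$. There are targets $\Phi_{tr}^d,\Phi_e^d\in L^2(\Omega_T)$ such that*
$$\|\Phi_{tr}-\Phi_{tr}^d\|_{L^2(\Omega_T)}^2+\|\Phi_e-\Phi_e^d\|_{L^2(\Omega_T)}^2$$
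*has no minimizer among the stimuli $(0,I_e)$ which are carried by $\Omega_{con}$ and satisfy $\|(0,I_e)\|_{BV}\le R$.*

**Proof.** Choose a bounded, time-independent function $J\ne0$ with integral zero and $\|J\|_1\le R$, compactly supported in the interior of $\Omega_{con}\cap\Omega$. Take the targets from the weak solution for $(\theta J,(1-\theta)J)$. The stimuli $(0,J^h)$ are admissible for small $h$. By Theorem 6.3., the infimum is zero.

Suppose that $(0,I_e)$ attains it. Taking $\psi_i=\psi_e$ in (2.2) gives $I_e(t)=J$ for almost all $t$. Then (2.5) holds for every Lipschitz pair. Taking $\psi_e=0$ in the equations for both stimuli gives $\theta J=0$. This is impossible, since $\theta>0$. ∎
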